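\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathrm T}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf x}
\newcommand{\LL}{\mathsf L}
\newcommand{\wt}{\widetilde}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Entrywise bounds without spectral gaps]{Singular vectors of an arbitrary matrix under sub-Gaussian noise: entrywise bounds without spectral gaps}
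\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ be any real $N\times n$ matrix and let $E$ have independent, centered, sub-Gaussian entries. When these entries have a common variance, we prove that with high probability no left singular vector of $A+E$ has an entry exceeding $C\sqrt{\log(N+n)}$ times the largest entry of a complete system of left singular vectors of $A$. Nothing is assumed about the rank, norm, gaps or shape of $A$, and the logarithmic factor cannot be improved. The result follows from an isotropic local law for $A+E$, which also covers heteroskedastic noise whose variances lie within a constant factor of each other. The law holds for every signal and throughout the spectrum, down to a scale that is optimal up to a constant. As an application, we obtain exact recovery by spectral clustering in mixtures with such noise, with a condition on the separation of the centers but none on the singular values.
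\end{abstract}

\maketitle

\section{Introduction}

Spectral methods often make one decision per coordinate, so their analysis needs control of the individual entries of singular vectors. We study these entries in the model
\[
\wt A:=A+E,
\]
where $A$ is a deterministic real $N\times n$ matrix and $E$ is random noise. Put $d:=N+n$. Let $A=UDV^\T$ have rank $r$, singular values $\sigma_1\ge\sigma_2\ge\cdots$ and gaps $\delta_k=\sigma_k-\sigma_{k+1}$. We extend the columns $u_1,\dots,u_r$ of $U$ to an orthonormal basis $u_1,\dots,u_N$ of $\R^N$. For $i\le\min\{N,n\}$, the triples $(\wt\sigma_i,\wt u_i,\wt v_i)$ come from any singular value decomposition of $\wt A$.

Existing entrywise bounds typically show that $\wt u_k$ is close to $u_k$. For instance, Wang \cite{Wang}, building on \cite{OVW}, proved that for standard Gaussian noise, with high probability,
\begin{equation}\label{eq:wang}
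\|\wt u_k-(\wt u_k^\T u_k)u_k\|_\infty\lesssim\frac{\sqrt{r+\log d}}{\min\{\delta_{k-1},\delta_k\}}\|U\|_{2,\infty}+\frac{\sqrt{r\log d}}{\sigma_k}.
\end{equation}
This needs $\sigma_k\gtrsim\|E\|$ and gaps of order at least $r\sqrt{r+\log d}$, together with a polynomial upper bound on $\sigma_k$. The proof uses an isotropic local law for the noise, outside the spectrum of the noise. That paper asks for a treatment of heteroskedastic noise. It also notes that its clustering theorem needs a lower bound on the smallest singular value, which other authors avoid by using Gaussian symmetry.

If the gap or signal condition fails, $\wt u_k$ need not resemble any one singular vector of $A$. This happens whenever an algorithm keeps a weak component or cuts through a group of close singular values. A basic question remains in that situation: \emph{can noise make the singular vectors more concentrated than those of the signal?}

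We show that sub-Gaussian noise of constant variance can do so only by a factor $C\sqrt{\log d}$. For every $A$, with high probability,
\[
\max_i\|\wt u_i\|_\infty\le C\sqrt{\log d}\,\max_{j\le N}\|u_j\|_\infty .
\]
This is false for heteroskedastic noise. When the variances are comparable, we give its replacement, a deterministic envelope for every linear form of every singular vector. Both results come from our main theorem, a local law for $\wt A$ itself that has no hypothesis on $A$ and loses no logarithm in the scale.

\medskip
\noindent\textbf{Organization:} Section \ref{sec:main} states the results. Sections \ref{sec:related} and \ref{sec:dis} discuss earlier work and optimality, and Section \ref{sec:app} treats clustering. Section \ref{sec:tools} collects tools and outlines the argument. The proofs are in Sections \ref{sec:law} and \ref{sec:rest}.

\medskip
\noindent\textbf{Notation:} We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{2,\infty}$ for the operator norm, the Frobenius norm and the largest row norm. The sub-exponential and sub-Gaussian norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$. The orthogonal projection onto a subspace $\mathcal V$ is $P_{\mathcal V}$. The entries of a diagonal matrix $Y$ are $Y_a$, and we identify $Y$ with the vector $(Y_a)$. We set $\wt U_{k,s}=(\wt u_k,\dots,\wt u_s)$ and $\wt D_{k,s}=\diag(\wt\sigma_k,\dots,\wt\sigma_s)$. Positive constants $C,c,C_0,\dots$, including those in $O(\cdot)$, depend only on the parameter $\kappa$ below.

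\section{New results on the singular vectors}\label{sec:main}

The following assumption is in force throughout.

\begin{assumption}\label{as}
The entries of $E$ are independent and centered, and for some $\kappa\ge1$,
\[
\kappa^{-1}\le\E E_{aj}^2\le1,\qquad\|E_{aj}\|_{\psi_2}\le\kappa .
\]
We call the noise \emph{white} if all variances equal $1$.
\end{assumption}

Other noise levels are covered by rescaling $A$. In all statements $K\ge1$ is arbitrary.

\subsection{$\ell_\infty$ and $\ell_{2,\infty}$ analysis}

For $x\in\R^N$ let
\[
\mu_A(x):=\max_{\mathcal V}\frac{\|P_{\mathcal V}x\|}{\sqrt{\dim\mathcal V}}\le\max_{j\le N}|x^\T u_j|,
\]
where $\mathcal V$ ranges over the eigenspaces of $AA^\T$.

\begin{theorem}[White noise preserves incoherence]\label{thm:inc}
Let $A$ be arbitrary and let $E$ be white. For each $x\in\R^N$, with probability at least $1-d^{-K}$,
\begin{equation}\label{eq:lin}
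\max_i|x^\T\wt u_i|\le C\sqrt{K\log d}\;\mu_A(x).
\end{equation}
In particular, with probability at least $1-d^{-K}$,
\begin{equation}\label{eq:inc}
\max_i\|\wt u_i\|_\infty\le C\sqrt{K\log d}\,\max_{j\le N}\|u_j\|_\infty .
\end{equation}
If $1\le r\le N/2$, the last maximum may be restricted to $j\le r$.
\end{theorem}

Transposition gives the same result for right singular vectors. The next theorem concerns the part of a singular vector that lies outside the signal space, weighted by its singular value.

\begin{theorem}[Weighted bounds without a signal condition]\label{thm:wt}
Let $A$ be arbitrary and let $E$ satisfy Assumption \ref{as}. Let $\mathcal K\subset\ker A$ be a subspace of dimension $m\ge1$. Suppose that its vectors are supported on a set of indices $j$ on which the variances $\E E_{aj}^2$ do not depend on $j$. For each unit $x\in\mathcal K$, with probability at least $1-d^{-K}$,
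\begin{equation}\label{eq:wt}
\max_i\wt\sigma_i|x^\T\wt v_i|\le C\sqrt{K\log d}\,\big(1+\sqrt{N/m}\big).
\end{equation}
In particular, if $E$ is white and $r<N$, then with probability at least $1-d^{-K}$, for all $k\le s$,
\begin{equation}\label{eq:wt2}
\|(I-P_U)\wt U_{k,s}\wt D_{k,s}\|_{2,\infty}\le C\sqrt{(s-k+1)K\log d}\,\Big(1+\sqrt{\frac n{N-r}}\Big).
\end{equation}
\end{theorem}

\subsection{The local law and heteroskedastic noise}

Define the $d\times d$ matrices
\[
\mathcal A=\begin{pmatrix}0&A\\A^\T&0\end{pmatrix},\qquad
\mathcal E=\begin{pmatrix}0&E\\E^\T&0\end{pmatrix},\qquad
\Pi=\begin{pmatrix}I_N&0\\0&0\end{pmatrix}.
\]
Let $S_{ab}=\E\mathcal E_{ab}^2$, and let $\mathcal S[X]$ be the diagonal matrix with entries $\sum_bS_{ab}X_{bb}$. For $z$ with $\eta:=\Im z>0$, put $G(z)=(\mathcal A+\mathcal E-z)^{-1}$. Its deterministic equivalent $M(z)$ is the unique solution of the Dyson equation
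\begin{equation}\label{eq:dyson}
M^{-1}=\mathcal A-z-\mathcal S[M],\qquad\Im M\succ0 .
\end{equation}
The accuracy of the approximation depends on one number,
\[
\ell(z):=\eta^2+\eta\tr\big(\Pi\Im M(z)\big).
\]
Up to a constant, the second term is a smoothed prediction for the number of eigenvalues of $(\wt A\wt A^\T)^{1/2}$ within distance $\eta$ of $|\Re z|$.

\begin{theorem}[Isotropic local law for an arbitrary signal]\label{thm:law}
Let $A$ be arbitrary and let $E$ satisfy Assumption \ref{as}. Let $\bx,\bx'\in\R^d$ and suppose that $\ell(z)\ge C_0K\log d$. With probability at least $1-d^{-K}$,
\[
\big|\bx^\T\big(G(z)-M(z)\big)\bx'\big|\le C\sqrt{\frac{K\log d}{\ell(z)}}\;
\sqrt{\bx^\T\Im M(z)\bx\cdot\bx'^\T\Im M(z)\bx'} .
\]
\end{theorem}

The constants do not depend on $A$, $z$, $N$ or $n$. Thus the theorem applies equally in the bulk, at edges and cusps, near zero and at outliers.

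Let $\ell_*=C_1K\log d$ with $C_1$ a sufficiently large constant, and define the local scale
\[
\eta_*(\sigma):=\min\{\eta\ge d^{-4}:\ell(\sigma+\ii\eta)\ge\ell_*\}\le\sqrt{\ell_*}.
\]

\begin{theorem}[Bounds on linear forms: heteroskedastic noise]\label{thm:env}
Let $A$ be arbitrary, let $E$ satisfy Assumption \ref{as}, and let $\bx=(x_1,x_2)\in\R^N\times\R^n$. With probability at least $1-d^{-K}$, for all $i$,
\[
(x_1^\T\wt u_i+x_2^\T\wt v_i)^2\le36\,\eta_*(\wt\sigma_i)\,\bx^\T\Im M(z_i)\bx,
\qquad z_i:=\wt\sigma_i+\ii\eta_*(\wt\sigma_i).
\]
\end{theorem}

\begin{remark}
For white noise, put $\omega_1=z+\tr(I-\Pi)M$ and $\omega_2=z+\tr\Pi M$. By \eqref{eq:dyson}, the upper left block of $M$ is $\omega_2(AA^\T-\omega_1\omega_2)^{-1}$. Hence, for $\bx=(x,0)$ and with $\sigma_j=0$ for $j>r$,
\begin{equation}\label{eq:white}
\bx^\T\Im M\bx=\sum_{j=1}^N\frac{\sigma_j^2\Im\omega_2+|\omega_2|^2\Im\omega_1}{|\sigma_j^2-\omega_1\omega_2|^2}\,(x^\T u_j)^2 .
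\end{equation}
The denominators play the role of the gaps in \eqref{eq:wang}, but they never vanish.
\end{remark}

\section{Related Work}\label{sec:related}

\noindent\emph{Entrywise perturbation results.}
Bounds for entries and linear forms of singular vectors under gap or signal conditions appear in \cite{KX,AFWZ,YW,Wang}. Liu, Wang and Wang \cite{LWW} treat low-rank signals with general, possibly sparse, variance profiles under such conditions, and identify a bias caused by unequal variances. For Gaussian white noise, \eqref{eq:lin} is elementary: the signs of the numbers $u_j^\T\wt u_i$ can be flipped independently without changing the law, so Hoeffding's inequality applies. D'Orsi and Novikov \cite{DN} use rotational symmetry to bound coherence after Gaussian perturbation, and suggest that similar bounds hold for other noise. Theorem \ref{thm:inc} is a result of this kind. It does not cover their conjectures on random graphs.

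\smallskip
\noindent\emph{Local laws and delocalization.}
The deterministic equivalent \eqref{eq:dyson} was studied on the global scale in \cite{HLN}. Local laws for related models are proved in \cite{KY,AEK,EKS,HHB,MM}. Such laws are customarily stated under boundedness or regularity conditions and with a loss $d^{\eps}$. The closest work we know is by Cipolloni, Erd\H os and Henheik \cite{CEH}. They prove local laws for strongly inhomogeneous deformations of Wigner matrices without analyzing the shape of the limiting density. Dispensing with regularity is therefore not new in itself in that Hermitian setting. Without a signal, delocalization of the optimal order $\sqrt{\log n/n}$ is known for Wigner matrices, in the bulk by \cite{VW} and everywhere by \cite{BL}. We know of no earlier result that reaches this logarithmic order for an arbitrary signal and non-Gaussian noise.

\smallskip
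\noindent\emph{Methods.}
Following a resolvent along a random characteristic is an idea of von Soosten and Warzel \cite{SW}, and our flow is a discrete version of it. Martingales that change one column at a time are used for local laws in \cite{QF}. The use of a self-energy computed from the random resolvent was suggested to us by the random approximation $\Phi(z)$ in \cite{OVW,Wang}. Selecting the next column by an averaging argument is in the spirit of \cite{BSS}.

\section{Discussions}\label{sec:dis}

\subsection{Optimality of the results}

Take $A=0$, $N=n$ and standard Gaussian noise. Then $\mu_A(e_a)=N^{-1/2}$, while $\wt u_1$ is uniform on the sphere, so $\|\wt u_1\|_\infty\asymp\sqrt{\log N/N}$. The factor $\sqrt{\log d}$ in Theorem \ref{thm:inc} is therefore necessary.

The threshold $\ell\gtrsim\log d$ in Theorem \ref{thm:law} is necessary for the same reason. Suppose a bounded relative error held at a level $\ell=o(\log d)$, with failure probability $d^{-K}$ for every fixed $K$. The argument of Section \ref{sec:rest} would then give $\|\wt u_1\|_\infty=o(\sqrt{\log N/N})$.

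The envelope in Theorem \ref{thm:env} is attained on average. If $(\lambda_i,\mathbf w_i)$ are the eigenpairs of $\mathcal A+\mathcal E$, the imaginary part of Theorem \ref{thm:law} at $z=\sigma+\ii\eta$ reads
\[
\sum_i\frac{\eta^2(\bx^\T\mathbf w_i)^2}{(\lambda_i-\sigma)^2+\eta^2}
=\Big(1+O\big(\sqrt{K\log d/\ell(z)}\big)\Big)\,\eta\,\bx^\T\Im M(z)\bx .
\]

Finally, Theorem \ref{thm:inc} needs equal variances. Take $A=0$, $N=n$ and Gaussian entries, with variance $1$ in the first row and $1/16$ elsewhere. The first row has norm $(1+o(1))\sqrt n$, and the other rows form a matrix of norm $(\frac12+o(1))\sqrt n$. This forces $|e_1^\T\wt u_1|\ge\frac12-o(1)$.

\subsection{Contribution and scope of this work}

Theorem \ref{thm:law} combines an arbitrary signal, an arbitrary aspect ratio, unequal variances and the optimal scale. For $k=1$, $s=r\le N/2$ and $n\lesssim N$, the bound \eqref{eq:wt2} replaces $r\sqrt{\log d}$ in \cite[Theorem 2.13]{Wang} by $\sqrt{r\log d}$. It also removes Gaussianity and the condition on $\sigma_r$.

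We do not treat sparse or symmetric noise, or variances that are not bounded below. Our envelope is expressed through the location $\wt\sigma_i$, and we do not convert it into a bound in terms of $\delta_k$. For strong signals, bounds such as those in \cite{YW} can be sharper than \eqref{eq:wt2}.

\section{Application to mixture models}\label{sec:app}

Suppose that the columns of $\wt A$ are $X_j=\theta_{\pi(j)}+E_j$, with centers $\theta_1,\dots,\theta_k\in\R^N$ and labels $\pi(j)$. Let $\Delta$ be the least distance between two centers and $c_{\min}\ge2$ the smallest cluster size. The variances may depend on the coordinate and on the cluster. Set $m=c_{\min}-1$ in general, and $m=n-k$ if the variances do not depend on the cluster.

\begin{theorem}\label{thm:gmm}
Let Assumption \ref{as} hold and let $k\le N$. Suppose that
\[
\Delta\ge C\sqrt K\Big(\sqrt{d/c_{\min}}+\sqrt{k\log d}\,\big(1+\sqrt{N/m}\big)\Big).
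\]
Then, with probability at least $1-d^{-K}$, single-linkage clustering of the columns of $\wt U_{1,k}^\T\wt A$ into $k$ groups recovers the clusters exactly.
\end{theorem}

There is no condition on the singular values of $A$. Such a condition is imposed in \cite[Theorem 5.1]{Wang}. It is avoided in \cite{LZZ} through Gaussianity, and in \cite{ZZ} through Gaussianity or a data-driven choice of the number of singular vectors.

\section{Basic tools and proof overview}\label{sec:tools}

\subsection{Basic tools}

Call $\mathcal R=\{1,\dots,N\}$ the row indices and $\mathcal J=\{N+1,\dots,d\}$ the column indices. For $j\in\mathcal J$, the vectors $\xi_j=\mathcal Ee_j$ are independent. Their covariances $\Sigma_j$ are diagonal, with $\kappa^{-1}\Pi\preceq\Sigma_j\preceq\Pi$.

We interpolate between $M$ and $G$ by revealing columns. Given a set $J\subset\mathcal J$ of hidden columns, put
\[
H_J=\mathcal A+\sum_{j\in\mathcal J\setminus J}(\xi_je_j^\T+e_j\xi_j^\T),\qquad
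\mathcal S_J[X]=\sum_{j\in J}\big(X_{jj}\Sigma_j+\tr(\Sigma_jX)e_je_j^\T\big).
\]
By \cite{HRS}, for any Hermitian $H$ and any positivity-preserving linear map $\mathcal T$, the equation $X^{-1}=H-z-\mathcal T[X]$ has exactly one solution with $\Im X\succ0$, and this solution is analytic in $z$. Let $M_J$ be the solution for $(H_J,\mathcal S_J)$. It is complex symmetric by uniqueness. Note that $M_{\mathcal J}=M$ and $M_\emptyset=G$.

Let $X$ be complex symmetric and suppose that $Y=-\Im X^{-1}$ is diagonal and positive. Then $W=\Im X$ equals $X^*YX$. This gives the Ward identity and a consequence of it:
\begin{equation}\label{eq:ward}
\sum_aY_a|(X\bx)_a|^2=\bx^\T W\bx\quad(\bx\in\R^d),\qquad W_{aa}\le1/Y_a .
\end{equation}
Moreover, $Y^{1/2}XY^{1/2}=(H-\ii)^{-1}$ for a real symmetric $H$, so this matrix has norm at most $1$.

A complex random variable $X$ has \emph{type} $(s,w)$ if
\[
\|X\|_{L^p}\le s\sqrt p+\min\{s,w\}\,p\qquad\text{for all }p\ge1.
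\]
Type $C(s,w)$ means type $(Cs,Cw)$. The Hanson--Wright inequality \cite{RV} states that
\[
\Prob\big(|\xi_j^\T B\xi_j-\tr\Sigma_jB|>t\big)\le 4\exp\big(-c\min\{t^2/\|B\|_F^2,\,t/\|B\|\}\big)
\]
for complex $B$. Hence the centered quadratic form has type $C(\|B\|_F,\|B\|)$, and
\begin{equation}\label{eq:norm}
\big\|(\|B\xi_j\|^2-2\|B\|_F^2)_+\big\|_{\psi_1}\le C\|B\|^2 .
\end{equation}
A linear form $v^\T\xi_j$ has type $C(\|v\|,0)$.

\begin{lemma}[Bernstein's inequality]\label{lem:mart}
Let $X_t$ be adapted. Suppose that, given the past, $X_t$ has type $(s_t,w)$, where $s_t$ is predictable and $\sum_ts_t^2\le s^2$. For every $u>0$, with probability at least $1-4e^{-u}$, all partial sums of $X_t-\E[X_t\mid\text{past}]$ have modulus at most $C(s\sqrt u+wu)$.
\end{lemma}

\begin{proof}
Expand the exponential. The real and imaginary parts of the centered increment have conditional moment generating functions at most $e^{C\vartheta^2s_t^2}$ for $|\vartheta|\le c/w$. Apply the maximal inequality to the resulting supermartingales and optimize over $\vartheta$.
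\end{proof}

\subsection{Proof overview}

For $W=\Im M_J$, consider the two quantities
\begin{equation}\label{eq:yh}
y=\eta+\tr\Pi W,\qquad h=\eta+\sum_{j\in J}W_{jj}.
\end{equation}
We reveal the columns in $O(\log d)$ batches, chosen so that $h$ decreases geometrically while $y$ stays nearly constant.

Within a batch, we replace the self-energy of one column at a time by the actual column. The resolvent is then nearly a martingale (Lemma \ref{lem:step}). With a suitable adaptive order, its relative fluctuation in a given direction is $O(\sqrt{\log d/(hy)})$, and these errors form a geometric series.

At the end of a batch the Dyson equation holds up to a diagonal defect. Lemma \ref{lem:stab} removes this defect by a maximum principle, which takes the place of the usual regularity assumptions. The cost is $1/\ell$ times a weighted average of the normalized defects. Apart from the last $O(\log\log d)$ batches, this average is a sub-exponential variable of order one. The total cost is therefore $O(\log d/\ell)$.

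\section{Proof of Theorem \ref{thm:law}}\label{sec:law}

\subsection{Stability of the Dyson equation}

\begin{lemma}\label{lem:stab}
Let $X$ be complex symmetric with $W=\Im X\succ0$, and suppose that
\[
X^{-1}=H_J-z-\mathcal S_J[X]+\Theta,
\]
where $\Theta$ is diagonal and supported on $\mathcal R\cup J$. Define $y,h$ by \eqref{eq:yh}. Suppose that $|\Theta_a|\le\Lambda/y$ on $\mathcal R$ and $|\Theta_j|\le\Lambda/h$ on $J$, where $\Lambda\le c_1\eta y$ and $c_1$ is a small constant. Then for all $\bx\in\R^d$,
\[
|\bx^\T(M_J-X)\bx|\le C\varrho\;\bx^\T W\bx,\qquad
\varrho:=\frac{\Lambda}{hy}+\frac1{\eta y}\sum_a|\Theta_a|W_{aa}\le\frac{3\Lambda}{\eta y}.
\]
\end{lemma}

\begin{proof}
Let $s\in[0,1]$. Let $X_s$ be a complex symmetric solution of the equation with defect $s\Theta$, and suppose that $W/2\preceq\Im X_s\preceq2W$. Write $S^J$ for the symmetric nonnegative matrix through which $\mathcal S_J$ acts on diagonals. Put
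\[
v_a=\Im(X_s)_{aa},\quad F_{ab}=|(X_s)_{ab}|^2,\quad g_a=|(X_s\bx)_a|^2,\quad\nu=\bx^\T\Im X_s\bx .
\]
The matrix $Y=-\Im X_s^{-1}=\eta+S^Jv-s\Im\Theta$ satisfies
\[
Y_a\ge\frac\eta2+(S^Jv)_a\ge\frac h{2\kappa}\quad(a\in\mathcal R),\qquad Y_j\ge\frac y{4\kappa}\quad(j\in J),
\]
and $Y_j=\eta$ at the remaining indices. By \eqref{eq:ward}, $FY=v$ and $\langle Y,g\rangle=\nu$. In particular, $\sum_{\mathcal R}g_a\le C\nu/h$ and $\sum_Jg_j\le C\nu/y$.

\emph{Step 1. A maximum principle.}
Take $\vartheta\in[0,1]$ such that $\vartheta FS^J$ has spectral radius less than $1$. Let
\[
\mu=(I-\vartheta FS^J)^{-1}g\ge0,\qquad\rho=\max_a\,(S^J\mu)_a/Y_a .
\]
From $\mu=g+\vartheta FS^J\mu$ we get $\mu\le g+\rho v$. Pairing the same equation with $Y$ gives $\langle Y-S^Jv,\mu\rangle\le\nu$. Therefore
\[
\frac\eta2\sum_{a\in\mathcal R}\mu_a\le\nu+\sum_{j\in J}|\Theta_j|\mu_j\le C\nu+2c_1\eta y\rho .
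\]
If $\rho$ is attained in $J$, then $\rho\le(4\kappa/y)\sum_{\mathcal R}\mu_a\le C\nu/(\eta y)+16\kappa c_1\rho$. If it is attained at $a\in\mathcal R$, then $\rho Y_a\le\sum_Jg_j+\rho(S^Jv)_a$, so $\rho\eta/2\le C\nu/y$. Otherwise $\rho=0$. In every case,
\begin{equation}\label{eq:mu}
\mu\le g+\frac{C\nu}{\eta y}\,v .
\end{equation}

Sum \eqref{eq:mu} over $\bx=e_1,\dots,e_d$. This bounds $(I-\vartheta FS^J)^{-1}F\mathbf 1$ uniformly in $\vartheta$, and $F\mathbf 1$ is strictly positive. If $FS^J$ had spectral radius $\lambda\ge1$, pairing with a nonnegative left Perron vector would give a divergence as $\vartheta\uparrow1/\lambda$. So the spectral radius is less than $1$, and \eqref{eq:mu} holds with $\vartheta=1$.

\emph{Step 2. Continuation.}
Regard the equation as one for the vector $\omega=\mathcal S_J[X_s]$, namely $\omega=\mathcal S_J[(H_J-z-\omega+s\Theta)^{-1}]$. Its Jacobian is $I-S^JF'$ with $F'_{ab}=(X_s)_{ab}^2$. The Jacobian is invertible by Step 1, because $|F'|=F$ entrywise. The implicit function theorem gives a local branch with
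\[
\partial_sX_s=X_s\diag(\psi)X_s,\qquad\psi=-(I-S^JF')^{-1}\Theta .
\]
By \eqref{eq:mu},
\[
|\bx^\T\partial_sX_s\bx|\le\langle g,(I-S^JF)^{-1}|\Theta|\rangle=\langle\mu,|\Theta|\rangle\le C\varrho\;\bx^\T W\bx .
\]
Since $\varrho\le3c_1$, the branch starting at $X_1=X$ has bounded derivative and keeps $\frac34W\preceq\Im X_s\preceq\frac54W$. It therefore extends to $s=0$, where it equals $M_J$ by uniqueness. Integrating over $s$ completes the proof.
\end{proof}

\subsection{Revealing one column}

\begin{lemma}\label{lem:step}
Let $R=(H-\ii)^{-1}$ with $H$ real symmetric. Let $f$ be a real unit vector, $Z$ a real $d\times d$ matrix and $\delta\in\mathbb C$. Suppose that
\[
\|Z\|\le\eps,\qquad|\delta|\le\eps,\qquad\|RZ\|_F^2\le2\kappa,
\]
and that $\eps^2\log d$ is at most a small constant. Let $\xi$ be one of the $\xi_j$, with covariance $\Sigma$. Put
\[
\zeta=Z\xi,\quad\Omega=Z\Sigma Z^\T,\quad g=f^\T Rf,\quad\theta=\max\{\|Rf\|,1/d\},\quad\gamma=\eps^2\theta^2,
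\]
\[
R'=\big(R^{-1}+\zeta f^\T+f\zeta^\T+g\Omega+(\tr\Omega R-\delta)ff^\T\big)^{-1}.
\]
There is an event $\mathcal H$ with $\Prob(\mathcal H^c)\le e^{-c/\eps^2}$ on which $R'$ exists, and $\Psi=(R'-R)\mathbf 1_{\mathcal H}$ has the following properties.
\begin{itemize}
\item[(a)] If $\|B\|\le1$, then $\tr B\Psi$ has type $C(\sqrt\gamma,\eps^2)$, and $|\E\tr B\Psi|\le C(\gamma+|\delta|\theta^2)$.
\item[(b)] Let $x,x'\in\mathbb C^d$ satisfy $\|Rx\|,\|Rx'\|\le1$. Put $\alpha=|f^\T Rx|^2$ and $\alpha'=|f^\T Rx'|^2$. Then $x^\T\Psi x'$ has type $C(\eps\sqrt{\alpha+\alpha'+\gamma},\eps^2)$, and
\[
|\E\,x^\T\Psi x'|\le C\eps\sqrt{(\alpha+\gamma)(\alpha'+\gamma)} .
\]
\item[(c)] For such an $x$ and any orthogonal projection $Q$,
\[
\|Q\Psi x\|^2\le C\|QRZ\|_F^2\,\alpha+\Upsilon,\qquad\text{where }\|\Upsilon\|_{\psi_1}\le C(\eps^2\alpha+\gamma).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Since $\Psi$ is symmetric, it suffices to test it against complex symmetric $B$. Put
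\[
\Gamma=RBR,\qquad\beta=\theta\|\Gamma Z\|_F+\|\Gamma f\|+\theta^2|\tr\Omega\Gamma| .
\]
We claim that if $\|\Gamma\|\le1$ and $\beta\le C$, then $\tr B\Psi$ has type $C(\eps\beta,\eps^2)$ and
\begin{equation}\label{eq:claim}
|\E\tr B\Psi|\le C|\delta|\big(|f^\T\Gamma f|+\theta^2|\tr\Omega\Gamma|\big)+C\eps^2\theta\beta .
\end{equation}
In (a) we have $|f^\T\Gamma f|\le\theta^2$, $|\tr\Omega\Gamma|\le2\kappa$ and $\beta\le C\theta$. In (b) we take $B=\frac12(xx'^\T+x'x^\T)$. Then $|f^\T\Gamma f|=\sqrt{\alpha\alpha'}$, $|\tr\Omega\Gamma|\le\eps^2$, $\|\Gamma Z\|_F\le\eps$ and $\beta\le C\sqrt{\alpha+\alpha'+\gamma}$. So the claim implies (a) and (b).

\emph{Step 1. The deterministic term $g\Omega$.}
Let $R^\circ=(R^{-1}+g\Omega)^{-1}$. Since $|g|\le\theta\le1$ and $\|\Omega\|\le\eps^2$, we have $\|R^\circ v\|\le2\|Rv\|$ for all $v$. The resolvent identity gives
\[
R^\circ Z=RZ(I-gT),\qquad R^\circ f=Rf-gRZw,
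\]
where $T=\Sigma Z^\T R^\circ Z$ and $w=\Sigma Z^\T R^\circ f$. Here $\|T\|_F\le C\eps$ and $\|w\|\le2\eps\theta$. Hence, with $g^\circ=f^\T R^\circ f$,
\begin{equation}\label{eq:g}
g^\circ=g+O(\eps^2\theta^3),\qquad\tr\Omega R^\circ=\tr\Omega R+O(\eps^2\theta).
\end{equation}
Write $\Gamma_{11}=Z^\T\Gamma Z$, $\Gamma_{12}=Z^\T\Gamma f$ and $\Gamma_{22}=f^\T\Gamma f$. Then
\begin{equation}\label{eq:blocks}
\theta\|\Gamma_{11}\|_F+\|\Gamma_{12}\|\le\eps\beta,\qquad\|\Gamma_{11}\|\le\eps^2,\qquad|\Gamma_{22}|+\theta^2|\tr\Sigma\Gamma_{11}|\le\beta .
\end{equation}
The corresponding blocks of $\Gamma^\circ=R^\circ BR^\circ$ are
\begin{gather*}
\Gamma_{11}^\circ=(I-gT)^\T\Gamma_{11}(I-gT),\qquad
\Gamma_{12}^\circ=(I-gT)^\T(\Gamma_{12}-g\Gamma_{11}w),\\
\Gamma_{22}^\circ=\Gamma_{22}-2gw^\T\Gamma_{12}+g^2w^\T\Gamma_{11}w .
\end{gather*}
It follows that
\begin{equation}\label{eq:diff}
\tr\Sigma\Gamma^\circ_{11}=\tr\Sigma\Gamma_{11}+O(\eps^2\beta),\qquad\Gamma_{22}^\circ=\Gamma_{22}+O(\eps^2\theta^2\beta),
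\end{equation}
and that the blocks of $\Gamma^\circ$ obey \eqref{eq:blocks} up to a constant factor. Let $\tau=g^\circ\tr\Sigma\Gamma_{11}^\circ$, so that $\theta|\tau|\le C\beta$. By \eqref{eq:g}--\eqref{eq:diff},
\begin{equation}\label{eq:first}
\tr B(R^\circ-R)=-g\tr\big(\Sigma\Gamma_{11}(I-gT)\big)=-\tau+O(\eps^2\theta\beta).
\end{equation}

\emph{Step 2. The random term of rank two.}
Put
\[
b=\zeta^\T R^\circ f,\qquad q=\zeta^\T R^\circ\zeta-\tr\Omega R+\delta,\qquad\mathsf d=(1+b)^2-g^\circ q .
\]
The variable $b$ has type $C(\eps\theta,0)$. The variable $q$ has type $C(\eps,\eps^2)$, and $\E q=\delta+O(\eps^2\theta)$. Let
\[
\mathcal H=\{|b|+|q|\le1/10,\ \|R^\circ\zeta\|^2\le17\kappa\}.
\]
By the Hanson--Wright inequality and \eqref{eq:norm}, $\Prob(\mathcal H^c)\le e^{-c/\eps^2}\le(\eps\theta)^2$. On $\mathcal H$ we have $|\mathsf d-1|\le1/4$, and Woodbury's formula gives
\begin{equation}\label{eq:wood}
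R'-R^\circ=\mathsf d^{-1}R^\circ\big[g^\circ\zeta\zeta^\T-(1+b)(\zeta f^\T+f\zeta^\T)+qff^\T\big]R^\circ .
\end{equation}
Define
\begin{gather*}
\chi=|b|+|g^\circ q|,\qquad
X_0=g^\circ(\xi^\T\Gamma_{11}^\circ\xi-\tr\Sigma\Gamma_{11}^\circ)-2\xi^\T\Gamma_{12}^\circ+q\Gamma_{22}^\circ,\\
X_1=|X_0|+|\xi^\T\Gamma_{12}^\circ|+|\tau|\chi .
\end{gather*}
Then $\chi$ has type $C(\eps\theta,\eps^2\theta)$, and $X_1$ has type $C(\eps\beta,\eps^2)$. On $\mathcal H$,
\[
\tr B(R'-R^\circ)=\mathsf d^{-1}(\tau+X_0-2b\,\xi^\T\Gamma_{12}^\circ),\qquad
\mathsf d^{-1}=1-2b+g^\circ q+O(\chi^2).
\]
Adding \eqref{eq:first} cancels $\tau$ and leaves
\[
\tr B\Psi=\big[X_0+\tau(g^\circ q-2b)+O(\chi X_1+\eps^2\theta\beta)\big]\mathbf 1_{\mathcal H}.
\]
As $\chi\le1$ on $\mathcal H$, this variable has the claimed type. By the Cauchy--Schwarz inequality, $\E\chi X_1$ and $\E X_1\mathbf 1_{\mathcal H^c}$ are $O(\eps^2\theta\beta)$. Finally,
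\[
\E[X_0+\tau(g^\circ q-2b)]=(\E q)(\Gamma_{22}^\circ+g^\circ\tau).
\]
Together with \eqref{eq:diff}, this proves \eqref{eq:claim}.

\emph{Step 3. Proof of (c).}
We have $\|(R^\circ-R)x\|\le2\theta\eps^2$, and therefore $|f^\T R^\circ x|\le\sqrt\alpha+2\theta\eps^2$. By \eqref{eq:wood},
\[
\|Q\Psi x\|\le C\big[\sqrt\alpha\,(\|QR^\circ\zeta\|+|q|\mathbf 1_{\mathcal H})+\theta|\zeta^\T R^\circ x|+\theta\eps\big].
\]
Both $\zeta^\T R^\circ x$ and $q\mathbf 1_{\mathcal H}$ have $\psi_2$-norm at most $C\eps$. For the latter, use its type when $p\le\eps^{-2}$ and the bound $|q|\mathbf 1_{\mathcal H}\le1$ otherwise. It remains to apply \eqref{eq:norm} to $QR^\circ Z=QRZ(I-gT)$. This matrix has Frobenius norm at most $2\|QRZ\|_F$ and operator norm at most $2\eps$.
\end{proof}

\subsection{Revealing one batch}

\begin{proposition}\label{prop:batch}
There are constants $c_0$ and $C_2$ with the following property. Fix $J$ and condition on the columns outside $J$. Let $W=\Im M_J$ and define $y,h$ by \eqref{eq:yh}. Suppose that $\ell:=\eta y\ge C_2\LL$, where $\LL\ge2\log d$. Let $I\subset J$ satisfy $\sum_{j\in I}W_{jj}\le c_0h$.

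Then for each $\bx\in\R^d$ there is a function $\Xi\ge0$ of the columns in $I$, with $\|\Xi\|_{\psi_1}\le C$, such that with probability at least $1-Cde^{-\LL}$,
\begin{gather}
|\bx^\T(M_{J\setminus I}-M_J)\bx|\le C\bigg(\sqrt{\frac\LL{hy}}+\frac{\Xi+\sqrt\LL\,\mathbf 1_{\{h<\LL\eta\}}}\ell\bigg)\bx^\T W\bx,\label{eq:b1}\\
\eta+\sum_{j\in J\setminus I}\Im(M_{J\setminus I})_{jj}\le h-\sum_{j\in I}W_{jj}+\frac{C\sqrt\LL}\ell\,h .\label{eq:b2}
\end{gather}
\end{proposition}

\begin{proof}
We choose $c_0$ small and then $C_2$ large. The constants $C$ below depend on neither. We may assume $\bx\ne0$.

\emph{Step 1. The flow.}
Start from $G_0=M_J$, $I_0=I$ and $J_0=J$. At time $t$, choose $k=k_t\in I_t$ as a function of the past, by a rule given in Step 3. Remove $k$ from $I_t$ and $J_t$, and set
\begin{equation}\label{eq:flow}
G_{t+1}^{-1}=G_t^{-1}+\xi_ke_k^\T+e_k\xi_k^\T+(G_t)_{kk}\Sigma_k+\tr(\Sigma_kG_0)e_ke_k^\T .
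\end{equation}
Given the past, $\xi_k$ has its original law. By induction,
\begin{equation}\label{eq:defect}
G_t^{-1}=H_{J_t}-z-\mathcal S_{J_t}[G_t]+\Theta_t .
\end{equation}
Here $\Theta_t$ is diagonal, with entries $\Lambda_a(t)/y$ for $a\in\mathcal R$, entries $\Lambda_j(t)/h$ for $j\in J_t$, and zeros elsewhere, where
\[
\Lambda_a(t)=y\sum_{s<t}\sum_{j\in J_{s+1}}S_{aj}(G_{s+1}-G_s)_{jj},\qquad
\Lambda_j(t)=h\tr\Sigma_j(G_t-G_0).
\]
We follow these processes for all $a\in\mathcal R$ and $j\in J$, together with three more:
\[
h\tr\Pi(G_t-G_0),\qquad y\sum_{j\in J\setminus I}(G_t-G_0)_{jj},\qquad
y\sum_{s<t}\sum_{j\in I_{s+1}}(G_{s+1}-G_s)_{jj}.
\]
Call all of them \emph{trace processes}, and halt the flow when one exceeds $\sqrt\ell$ in modulus.

Write $W_t=\Im G_t$ and $Y_t=-\Im G_t^{-1}$. Before the flow halts, the three extra processes give
\begin{gather}
\frac y2\le\eta+\tr\Pi W_t\le2y,\qquad\frac h2\le\eta+\sum_{j\in J\setminus I}(W_t)_{jj}\le2h,\label{eq:apri}\\
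\sum_{s<t}(W_s)_{k_sk_s}+\sum_{j\in I_t}(W_t)_{jj}\le2c_0h .\label{eq:mass}
\end{gather}
The matrix $Y_t$ is diagonal. On $J_t$ its entries are $\eta+\tr\Sigma_jW\in[y/\kappa,y]$, which do not depend on $t$. On the other column indices they equal $\eta$. If $W_t\succ0$, then for $a\in\mathcal R$, \eqref{eq:flow} and \eqref{eq:defect} give
\[
(Y_t)_a\ge(Y_{t+1})_a\ge\frac\eta2+\sum_{j\in J_{t+1}}S_{aj}(W_t)_{jj}\ge\frac h{4\kappa}.
\]
So $W_{t+1}\succ0$ as well, and positivity persists along the flow.

Conjugating \eqref{eq:flow} by $Y_t^{-1/2}$ puts it in the form of Lemma \ref{lem:step}, with
\[
R=Y_t^{1/2}G_tY_t^{1/2},\quad f=e_k,\quad Z=\frac{Y_t^{-1/2}\Pi}{\sqrt{(Y_t)_k}},\quad
\delta=\frac{\Lambda_k(t)}{h(Y_t)_k},\quad\eps=\frac{2\kappa}{\sqrt{hy}} .
\]
Indeed, $\|Z\|\le\eps$, $|\delta|\le\eps$ and $\|RZ\|_F^2=\tr(\Pi W_t)/(Y_t)_k\le2\kappa$. Also, $\eps^2\LL\le4\kappa^2/C_2$ is small.

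We define the increment to be $G_{t+1}-G_t=Y_t^{-1/2}\Psi_tY_t^{-1/2}$, and we also halt if $\mathcal H$ fails. The latter happens with total probability at most $de^{-\LL}$. Sums over $t$ below run over the steps that are performed.

Let $Q_t$ be the coordinate projection onto $I_t$. By \eqref{eq:ward},
\[
\|Rf\|^2=(Y_t)_k(W_t)_{kk},\qquad\|Q_tRZ\|_F^2\le\frac{4\kappa^2}h\sum_{j\in I_t}(W_t)_{jj}.
\]
Hence \eqref{eq:mass} yields
\begin{equation}\label{eq:gamma}
\gamma_t\le\frac{4\kappa^2(W_t)_{kk}}h+\frac{\eps^2}{d^2},\qquad\sum_t\gamma_t\le Cc_0\le1,\qquad\|Q_tRZ\|_F^2\le Cc_0 .
\end{equation}

\emph{Step 2. The trace processes.}
Each trace process $\Lambda$ has increments $\tr B\Psi_t$, with $B$ predictable and $\|B\|\le4\kappa$. Let $\mathcal M_\Lambda$ be the maximum modulus of its martingale part. By Lemma \ref{lem:step}(a), Lemma \ref{lem:mart} and \eqref{eq:gamma},
\begin{equation}\label{eq:Mtail}
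\Prob\big(\mathcal M_\Lambda>C(\sqrt u+\eps^2u)\big)\le4e^{-u}\qquad(u>0).
\end{equation}
We write $\mathcal M_a$ for $\mathcal M_{\Lambda_a}$. Since $|\delta|\le\eps^2|\Lambda_k(t)|$, the drift of every trace process is bounded by the same quantity,
\[
\mathcal D:=C\sum_t\gamma_t\big(1+|\Lambda_{k_t}(t)|\big).
\]
Insert $|\Lambda_{k_t}(t)|\le\mathcal M_{k_t}+\mathcal D$. For small $c_0$, the resulting multiple of $\mathcal D$ can be absorbed into the left side. We obtain
\begin{equation}\label{eq:Lam}
\max_t|\Lambda(t)|\le\mathcal M_\Lambda+C\Big(1+\sum_t\gamma_t\mathcal M_{k_t}\Big).
\end{equation}
Take $u=\LL$ in \eqref{eq:Mtail}. With probability at least $1-Cde^{-\LL}$, all trace processes stay below $C\sqrt\LL<\sqrt\ell$, and the flow reveals all of $I$.

\emph{Step 3. Fixed directions and the choice of order.}
Let $\mathbf v\in\R^d$ be normalized by $\mathbf v^\T W\mathbf v=1/2$. At time $t$, put
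\[
x=Y_t^{-1/2}\mathbf v,\qquad x'=Q_{t+1}\overline{Rx},\qquad\alpha_t=|e_k^\T Rx|^2,\qquad\alpha_t'=|e_k^\T Rx'|^2 .
\]
As long as $\mathbf v^\T W_t\mathbf v\le1$, we have $\|Rx'\|\le\|x'\|\le\|Rx\|\le1$. In particular $\alpha_t\le1$ and $\alpha_t'\le\gamma_t/\eps^2$.

We choose the order using the multiple $\mathbf v$ of the given vector $\bx$. Let $x''=Q_t\overline{Rx}$. Since $\|R\|\le1$,
\[
\sum_{j\in I_t}|e_j^\T Rx''|^2\le\|x''\|^2=\sum_{j\in I_t}|e_j^\T Rx|^2 .
\]
So some $k\in I_t$ has $|e_k^\T Rx''|\le|e_k^\T Rx|$, and we let $k_t$ be the smallest such index. As $\|x'-x''\|^2=\alpha_t$, this gives $\alpha_t'\le4\alpha_t$ for this distinguished direction.

To bound $\sum_t\alpha_t$ for any $\mathbf v$, consider the potential
\[
\Phi_t=\|Q_tRx\|^2=\sum_{j\in I_t}(Y_0)_j|(G_t\mathbf v)_j|^2 .
\]
It satisfies $\Phi_0\le1/2$ and
\begin{equation}\label{eq:pot}
\Phi_{t+1}=\Phi_t-\alpha_t+2\Re\,x^\T\Psi_tx'+\|Q_{t+1}\Psi_tx\|^2 .
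\end{equation}
Fix $\bar\alpha\ge1$. Stop all sums at the first $t$ for which $\mathbf v^\T W_t\mathbf v>1$ or $\sum_{s<t}\alpha_s>\bar\alpha$. Then $\sum\alpha_t\le2\bar\alpha$ and $\sum\alpha_t'\le\bar\alpha'$. Here we may take $\bar\alpha'=8\bar\alpha$ for the distinguished direction, and $\bar\alpha'=\eps^{-2}$ for any direction.

Now sum \eqref{eq:pot}. Lemma \ref{lem:step}(b) controls the linear term. By Lemma \ref{lem:step}(c) and \eqref{eq:gamma}, the last term is at most $\alpha_t/2+\Upsilon_t$. The variable $\Upsilon_t$ has conditional mean at most $C(\eps^2\alpha_t+\gamma_t)$ and type $C(\eps\sqrt{\alpha_t+\gamma_t},\eps^2)$. Since $\Phi_t\ge0$, Lemma \ref{lem:mart} shows that with probability at least $1-Ce^{-\LL}$,
\begin{equation}\label{eq:alpha}
\sum_t\alpha_t\le C\Big(1+\eps^2\bar\alpha+\eps\sqrt{\bar\alpha\bar\alpha'}+\eps\sqrt{(\bar\alpha+\bar\alpha')\LL}\Big).
\end{equation}
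With the same probability, Lemma \ref{lem:step}(b) applied to the pair $(x,x)$ gives, up to and including the stopping time,
\begin{equation}\label{eq:iso}
|\mathbf v^\T(G_t-G_0)\mathbf v|\le C\eps\big(\sqrt{\bar\alpha\LL}+\bar\alpha\big).
\end{equation}

For the distinguished direction, let $\bar\alpha$ be a large constant. The right sides of \eqref{eq:alpha} and \eqref{eq:iso} are then less than $\bar\alpha$ and $1/2$, respectively. So the stopping time does not occur, and
\begin{equation}\label{eq:dist}
\max_t|\bx^\T(G_t-G_0)\bx|\le C\sqrt{\LL/(hy)}\;\bx^\T W\bx .
\end{equation}

For the coordinate directions, let $\bar\alpha$ be a large constant times $\LL$. The right side of \eqref{eq:alpha} is again less than $\bar\alpha$. The right side of \eqref{eq:iso} is $O(\eps\LL)$, which is less than $1/2$ when $h\ge\LL\eta$, because then $hy\ge C_2\LL^2$. Thus, with probability at least $1-Cde^{-\LL}$,
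\begin{equation}\label{eq:coord}
(W_t)_{aa}\le2W_{aa}\quad\text{for all $t$ and $a$, provided that }h\ge\LL\eta .
\end{equation}

\emph{Step 4. Removing the defect.}
Let $t=|I|$. By \eqref{eq:defect}, \eqref{eq:apri} and Step 2, Lemma \ref{lem:stab} applies to $G_t$ and the set $J\setminus I$, with $\Lambda=C\sqrt\LL$. In particular $\varrho\le C\sqrt\LL/\ell$. Combined with the bound on the second extra trace process, this proves \eqref{eq:b2}. Combined with \eqref{eq:dist}, it proves \eqref{eq:b1} when $h<\LL\eta$.

For the remaining case, define
\[
\Xi=1+\sum_{a\in\mathcal R}\frac{W_{aa}}y\mathcal M_a+\sum_{j\in J}\Big(\frac{W_{jj}}h+\frac1d\Big)\mathcal M_j .
\]
The weights are fixed before the batch and have sum at most $3$. So $\|\Xi\|_{\psi_1}\le C$ by \eqref{eq:Mtail}. If $h\ge\LL\eta$, then \eqref{eq:gamma} and \eqref{eq:coord} give $\sum_s\gamma_s\mathcal M_{k_s}\le C\Xi$. By \eqref{eq:Lam} and \eqref{eq:coord},
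\[
\sum_a|(\Theta_t)_a|(W_t)_{aa}\le C\Xi .
\]
Hence $\varrho\le C(\sqrt\LL/(hy)+\Xi/\ell)$, and \eqref{eq:b1} follows from \eqref{eq:dist}.
\end{proof}

\subsection{Completion of the proof}

Rescale $\bx$ and $\bx'$ so that $\bx^\T\Im M\bx=\bx'^\T\Im M\bx'=1$. By polarization, it suffices to treat the quadratic forms of $\bx\pm\bx'$. Let $\mathcal X$ consist of these two vectors and $e_1,\dots,e_N$. Put $\LL=C_3K\log d$ with $C_3$ large, and then take $C_0$ large. Write $\ell=\ell(z)$.

Starting from $J^0=\mathcal J$, we define sets $J^s$, with associated $W^s=\Im M_{J^s}$, $y_s$ and $h_s$. We continue as long as $J^s\ne\emptyset$, $y_s\ge y_0/2$, and the conclusions of Proposition \ref{prop:batch} have held at all earlier stages for all vectors in $\mathcal X$. By \eqref{eq:ward},
\[
W_{jj}^s\le\kappa/y_s\le2\kappa\eta/\ell\le c_0h_s/2\qquad(j\in J^s).
\]
If $\sum_{j\in J^s}W^s_{jj}\le c_0h_s$, take the batch $I=J^s$. Otherwise let $I$ be the shortest initial segment of $J^s$ with $\sum_{j\in I}W^s_{jj}\ge c_0h_s/2$. This sum is at most $c_0h_s$. Set $J^{s+1}=J^s\setminus I$.

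The batch depends only on the columns already revealed. The matrix $M_{J^{s+1}}$ does not depend on the order inside the batch. So Proposition \ref{prop:batch} applies to each vector of $\mathcal X$, each with its own order.

By \eqref{eq:b2}, $h_{s+1}\le(1-c_0/4)h_s$ except possibly at the last stage. Also $\eta\le h_s$ and $h_0\le d\eta$. So there are at most $C\log d$ stages, and at most $C\log(2\LL)$ of them have $h_s<\LL\eta$. Moreover,
\[
\sum_s(h_sy_s)^{-1/2}\le C\ell^{-1/2}.
\]
For each vector, $\E[e^{\Xi_s/C}\mid\text{past}]\le2$. By Markov's inequality, $\sum_s\Xi_s\le C\LL$ with probability at least $1-e^{-\LL}$.

Outside an event of probability at most $Cd^3e^{-\LL}\le d^{-K}$, all these estimates hold. For each vector of $\mathcal X$, the relative errors in \eqref{eq:b1} then add up to at most
\[
C\Big(\sqrt{\frac\LL\ell}+\frac{\LL+\sqrt\LL\log(2\LL)}\ell\Big)\le C\sqrt{\frac\LL\ell}\le\frac18 .
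\]
For $\mathbf v\in\mathcal X$ it follows that $\mathbf v^\T W^s\mathbf v\le2\,\mathbf v^\T W^0\mathbf v$ at every stage, and hence
\[
|\mathbf v^\T(M_{J^s}-M)\mathbf v|\le2C\sqrt{\LL/\ell}\;\mathbf v^\T W^0\mathbf v\le\tfrac14\mathbf v^\T W^0\mathbf v .
\]
Taking $\mathbf v=e_1,\dots,e_N$ shows that $y_s\ge3y_0/4$ throughout. The construction therefore ends only when $J^s=\emptyset$, and then $M_{J^s}=G$. \qed

\section{Proofs of Theorems \ref{thm:inc}, \ref{thm:wt}, \ref{thm:env} and \ref{thm:gmm}}\label{sec:rest}

In union bounds we replace $K$ by a constant multiple of itself without comment.

\subsection{Proof of Theorem \ref{thm:env}}

By Markov's inequality, $\|E\|\le\|E\|_F\le d^{K+2}$ with probability at least $1-d^{-2K-2}$. On this event every $\wt\sigma_i$ lies within $d^{K+2}$ of the spectrum of $\mathcal A$.

Consider the points $z'$ of the lattice $\frac12d^{-4}(\mathbb Z+\ii\mathbb Z)$ that satisfy $0<\Im z'\le\sqrt{\ell_*}+1$ and $\ell(z')\ge\ell_*/6$, and whose real part is within $d^{K+2}+1$ of that spectrum. There are at most $d^{K+17}\ell_*$ of them. Apply Theorem \ref{thm:law} at each, with failure probability $d^{-2K-18}/\ell_*$. If $C_1$ is large, we obtain
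\[
\bx^\T\Im G(z')\bx\le2\,\bx^\T\Im M(z')\bx
\]
at all these points, with probability at least $1-d^{-K-1}$.

Let $\eta=\Im z_i$ and let $z'$ be the lattice point nearest to $z_i$, so that $|z'-z_i|\le\eta/2$. By Harnack's inequality, a nonnegative harmonic function on the upper half-plane changes by a factor of at most $3$ between these points. Hence $\ell(z')\ge\ell(z_i)/6\ge\ell_*/6$, and
\[
\bx^\T\Im G(z_i)\bx\le18\,\bx^\T\Im M(z_i)\bx .
\]
The vector $\mathbf w=(\wt u_i,\wt v_i)/\sqrt2$ is a unit eigenvector of $\mathcal A+\mathcal E$ with eigenvalue $\wt\sigma_i$. So $(\bx^\T\mathbf w)^2\le\eta\,\bx^\T\Im G(z_i)\bx$, and the theorem follows. \qed

\begin{lemma}\label{lem:floor}
With probability at least $1-d^{-K}$, we have $\ell(z_i)\le2\ell_*$ for all $i$.
\end{lemma}

\begin{proof}
If $\eta=\Im z_i>d^{-4}$, then $\ell(z_i)=\ell_*$ by continuity. Suppose that $\eta=d^{-4}$. Take the traces of the two diagonal blocks of $(\mathcal A-z-\mathcal S[M])M=I$ and subtract. This gives
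\[
\tr\Pi M-\tr(I-\Pi)M=(n-N)/z .
\]
By \eqref{eq:ward}, $\Im M_{jj}\le\kappa\eta/\ell_*\le\eta$ for $j\in\mathcal J$. Therefore
\[
\ell(z_i)\le1+(N-n)_+\,\eta^2/|z_i|^2 .
\]
This is enough if $N-n\le\ell_*$, or if $\wt\sigma_i\ge1/d$.

Suppose that $N-n>\ell_*$. For each column, let $P$ project onto the orthogonal complement of that column of $A$ and the other $n-1$ columns of $\wt A$. Then $P$ has rank at least $\ell_*$ and is independent of the noise column $E_j$. By the Hanson--Wright inequality, $\|PE_j\|\ge1$ with probability at least $1-4e^{-c\ell_*}$. If this holds for all $j$, then $\|\wt Av\|\ge\|v\|_\infty$ for every $v$, so $\wt\sigma_n\ge n^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:inc}}

By \eqref{eq:white}, the upper left block of $\eta\Im M(z_i)$ equals $\sum_{\mathcal V}w_{\mathcal V}P_{\mathcal V}$, where $\mathcal V$ runs over the eigenspaces of $AA^\T$ and $w_{\mathcal V}\ge0$. Its trace satisfies
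\[
\sum_{\mathcal V}w_{\mathcal V}\dim\mathcal V\le\ell(z_i)\le2\ell_*
\]
by Lemma \ref{lem:floor}. Theorem \ref{thm:env} now gives $(x^\T\wt u_i)^2\le72\,\ell_*\,\mu_A(x)^2$, which is \eqref{eq:lin}. A union bound over $x=e_a$ gives \eqref{eq:inc}. If $1\le r\le N/2$, the kernel of $AA^\T$ contributes at most $\sqrt{2/N}\le\sqrt2\,\|u_1\|_\infty$ to $\mu_A(e_a)$. \qed

\subsection{Proof of Theorem \ref{thm:wt}}

Take $z=z_i$ and let $M_1,M_2$ be the two diagonal blocks of $M$. Let $\Sigma$ be the common covariance of the columns that support $\mathcal K$, and put $\omega=z+\tr\Sigma M$. For $\bx=(0,x)$ with $x\in\mathcal K$, equation \eqref{eq:dyson} gives $M\bx=-\bx/\omega$. Therefore, for unit $x$,
\[
\eta\,\bx^\T\Im M\bx\le\frac{\ell(z)}{|\omega|^2},\qquad\|M_2\|_F\ge\frac{\sqrt m}{|\omega|}.
\]
By \eqref{eq:ward},
\[
\Im\tr M_1\ge\kappa^{-1}\|M_1\|_F^2\Im\tr M_2,
\]
and the same holds with the blocks exchanged. Multiplying the two inequalities gives $\|M_1\|_F\|M_2\|_F\le\kappa$. Hence
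\[
\wt\sigma_i\le|z|\le|\omega|+\sqrt N\|M_1\|_F\le|\omega|\big(1+\kappa\sqrt{N/m}\big).
\]
Theorem \ref{thm:env} and Lemma \ref{lem:floor} yield \eqref{eq:wt}. For \eqref{eq:wt2}, apply \eqref{eq:wt} to $A^\T+E^\T$, with $\mathcal K=\ker A^\T$ and the vectors $(I-P_U)e_a$. Then sum the squares over $k\le i\le s$. \qed

\subsection{Proof of Theorem \ref{thm:gmm}}

Let $\widehat A=\wt U_{1,k}\wt U_{1,k}^\T\wt A$. Since $A$ has rank at most $k$,
\[
\|\widehat A-A\|\le\wt\sigma_{k+1}+\|E\|\le2\|E\| .
\]
Also, $\|E\|\le C\sqrt{Kd}$ with probability at least $1-d^{-K-1}$ by \cite[Theorem 4.4.5]{Ver}.

Let $j$ lie in the cluster $\mathcal C$ and put $w=\mathbf 1_{\mathcal C}/|\mathcal C|$. Then
\[
\widehat Ae_j-\theta_{\pi(j)}=(\widehat A-A)w+\widehat A(e_j-w).
\]
The first term has norm at most $2\|E\|/\sqrt{c_{\min}}$. The vector $e_j-w$ has norm at most $1$, is supported on $\mathcal C$ and has sum zero. Apply \eqref{eq:wt} with $\mathcal K$ the space of all vectors supported on $\mathcal C$ with sum zero, or with $\mathcal K=\ker A$ if the variances do not depend on the cluster. For all $j$ simultaneously, we get
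\[
\|\widehat A(e_j-w)\|^2=\sum_{i\le k}\wt\sigma_i^2\big(\wt v_i^\T(e_j-w)\big)^2\le CKk\log d\,(1+N/m).
\]
So every column of $\widehat A$ lies within $\Delta/5$ of its center. Distances are then at most $2\Delta/5$ inside clusters and at least $3\Delta/5$ between clusters. The columns of $\wt U_{1,k}^\T\wt A$ have the same mutual distances as those of $\widehat A$, so single linkage returns the true partition. \qed

\end{document}
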